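# The Performance of Constant Hats in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study rejection from constant hats and squeezes for densities in $d$ dimensions. For a regular grid of $N$ cells the rejection constant is typically $1+\Theta(N^{-1/d})$. We show that the dimension disappears from the rate when the cells may overlap. Every positive density on a cube with bounded derivatives up to order $d+1$ has a hat made of $N$ strips of equal volume with rejection constant $1+O(1/N)$. This order is optimal unless the density is constant.

We also treat densities on a convex polytope that may have zeros and have bounded derivatives up to order $\max(d+1,5)$. For $N$ simplices with arbitrary weights, the smallest volume between hat and squeeze has worst-case order exactly $1/N$ for $d\le6$, $(\log N)^2/N$ for $d=7$, and $N^{-6/(d-1)}$ for $d\ge8$. All constants depend on $d$.

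*AMS Subject Classification:* 65C10, 41A25, 41A63

## 1 Introduction

Table methods generate a random variate by picking one of many simple pieces and drawing a uniform point from it. For monotone densities on an interval, Devroye [6, Chapter VIII] and Ahrens [2] use vertical strips with constant hats and squeezes. Ahrens [3] gives all strips the same area, so that a uniform index selects the strip. Hörmann [8] analysed this equal area rule. With $N$ strips the area between hat and squeeze is $O(1/N)$ for a positive density, and $O(\log N/N)$ if the density vanishes at the end of the interval. We ask what becomes of these two results in $d$ dimensions.

Multivariate constant hats have been built on partitions into boxes, see [9, Chapter 11], [13] and [1]. For smooth densities a regular grid gives only the order $N^{-1/d}$. Hats made from tangent planes [10] have errors of second order, which means $N^{-2/d}$ on a regular subdivision. Better shaped cells are of limited help: Davydov [4] showed that piecewise constant approximation on convex partitions saturates at the order $N^{-2/(d+1)}$.

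We therefore let the cells overlap and add their heights, as the ziggurat [11] does on the line. The closest earlier work is that of Davydov and Rabarison [5]. They approximate a function by sums over several partitions that are sliced in different directions, and for sums of piecewise constants they obtain the order $N^{-2/(d+1)}$. We borrow their idea of overlaid slices and apply it on all scales at once. For sampling we need in addition nonnegative heights and one-sided bounds.

Let $f\ge0$ be a quasi-density, that is, a multiple of a density, on a convex polytope $D\subset\mathbb R^d$. We write $A_f$ for its integral and $|S|$ for the volume of a set $S$. A *table of size $N$* consists of convex polytopes $S_1,\dots,S_N\subset D$ of positive volume and numbers $0\le s_i\le h_i$ such that, almost everywhere,

$$s:=\sum_i s_i1_{S_i}\ \le\ f\ \le\ \sum_i h_i1_{S_i}=:h .$$

The integrals of the hat $h$ and the squeeze $s$ are $A_h$ and $A_s$. We call $A_{h-s}=A_h-A_s$ the *gap*. A table gives the following generator.

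1. Choose $I$ with probability proportional to the hat volume $h_I|S_I|$, and choose $X$ uniformly in $S_I$.
2. With probability $s_I/h_I$ return $X$.
3. Otherwise return $X$ with probability $(f(X)-s(X))/(h(X)-s(X))$. If $X$ is not returned, start again.

One iteration returns a point with sub-density $(s+(f-s))/A_h=f/A_h$, so the generator is exact. Its rejection constant is $A_h/A_f\le 1+A_{h-s}/A_f$. The expected number of evaluations of $f$ per variate is $A_{h-s}/A_f$.

In Section 2 we obtain the gap $O(1/N)$ in every dimension, with equal hat volumes, for smooth positive densities on a cube. In Section 3 we find the exact worst-case order for smooth densities with zeros, for tables of simplices with arbitrary weights. The benchmark for both is a simple lower bound.

**Theorem 1.** *Let $f$ be continuously differentiable and not constant. There is $c_f>0$ such that every table of size $N$ satisfies $A_{h-s}\ge A_h-A_f\ge c_f/N$.*

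*Proof.* Choose a cube of side $L$ in $D$ on which some partial derivative satisfies $|\partial_if|\ge a>0$. On each line in direction $i$ the hat has at most $2N$ jumps. On an interval of length $t$ in the cube, the $L^1$ distance of $f$ from any constant is at least $at^2/4$. Summing over at most $2N+1$ intervals and integrating over the lines gives $A_h-A_f\ge aL^{d+1}/(8N+4)$. ∎

We write $u\lesssim v$ for $u\le Cv$ with a constant $C$, and $u\asymp v$ if also $v\lesssim u$. "Bounded derivatives up to order $r$" includes order zero. The derivatives of order $r$ need only exist as weak derivatives, so those of order $r-1$ are Lipschitz.

## 2 Equal volume approach

A *strip* is the part of an axis-parallel box between two parallel hyperplanes. It has at most $2d+2$ facets. It can therefore be cut into a number of simplices that depends only on $d$, and sampled in constant time.

**Theorem 2.** *Let $f\ge\eta>0$ on $[0,1]^d$, and let its derivatives up to order $d+1$ be bounded by one. There are constants $C$ and $N_0$, depending only on $d$ and $\eta$, such that for every $N\ge N_0$ there is a table of $N$ strips with equal hat volumes and*

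$$A_{h-s}\le C/N. \tag{1}$$

The building block is the univariate rule, applied to a function of a single linear form.

**Lemma 3.** *Let $T$ be a box and $v=\psi\circ\ell$, where $\ell$ is a nonzero linear form and $\psi$ is continuous and non-increasing. Suppose $0\le v\le a$ on $T$. Let $c>0$ and an integer $q$ satisfy $\beta:=qc/|T|>a$. Then for some $b\in[\beta-a,\beta]$ the function $b+v$ has a table of $q$ strips on $T$, each of hat volume $c$, with gap at most $ca/b$.*

*Proof.* Replace $t=\ell(x)$ by the coordinate $p=|T\cap\{\ell\le t\}|$. Then $b+v$ becomes a continuous non-increasing function $u$ on $[0,|T|]$, which we extend to the right as a constant. Run Ahrens' recursion

$$p_0=0,\qquad p_{i+1}=p_i+c/u(p_i).$$

The point $p_q$ depends continuously on $b$. It is at most $|T|$ for $b=\beta$ and at least $|T|$ for $b=\beta-a$. Choose $b$ with $p_q=|T|$. On the $i$-th strip use the hat $u(p_{i-1})$ and the squeeze $u(p_i)$. As in [8], the gap is

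$$c\sum_{i=1}^q\Big(1-\frac{u(p_i)}{u(p_{i-1})}\Big)\le c\log\frac{u(p_0)}{u(p_q)}\le\frac{ca}{b}.\qquad∎$$

*Proof of Theorem 2.* Powers of linear forms span the polynomials (see e.g. [12]). Also, a univariate polynomial on an interval is the sum of a decreasing polynomial and an increasing linear function. Hence there is $K=K(d)$ such that a polynomial $P$ of degree at most $d$, with oscillation $\omega$ on a box $T$, can be written as

$$P=\text{const}+v_1+\dots+v_K,\qquad 0\le v_k\le C_d\,\omega\ \text{ on }T. \tag{2}$$

Here each $v_k$ is a polynomial of degree at most $d$ of the form required in Lemma 3. For the unit cube the bound follows from equivalence of norms, and for other boxes by scaling.

Put $F=f+C_0/N$ and $c=\frac1N\int F$. The constant $C_0$ is chosen at the end. We assume $N\ge C_0$, so that $c\le 2/N$ and no estimate below depends on $C_0$. Let $\mu_j=\eta2^{-j/4}$, and let $J$ be the least integer with $2^{J(d+1)}\ge N$.

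We pass through levels $j=0,\dots,J$. At the start of level $j$ the cube is partitioned into boxes with edges within a factor two of $2^{-j}$. There is also a remainder $w$ which on each box $T$ satisfies:

- (i) $w-F$ is a polynomial of degree at most $d$;
- (ii) $\int_Tw$ is an integer multiple of $c$;
- (iii) $w\ge\mu_j$.

We begin with the whole cube and $w=F$. On each level $j\ge j_0$ we first extract strips, where $j_0$ is a constant fixed below. Then, if $j<J$, we split the boxes. Both steps use

$$\frac{c}{\mu_j|T|}\lesssim\frac{2^{j(d+1/4)}}{N}\lesssim2^{-3J/4}. \tag{3}$$

*Splitting.* Halve $T$ in each coordinate in turn. Move each cut so that both parts satisfy (ii). This transfers mass at most $c$. Since $w\ge\mu_{j+1}$ at this point, (3) shows that the cut moves by a fraction $O(2^{-3J/4})$ of the edge. As $J2^{-3J/4}\to0$, the condition on the edges holds on all levels when $N$ is large.

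*Extraction.* Let $P$ be a Taylor polynomial of degree $d$ of $w$ on $T$. By (i),

$$|w-P|\lesssim2^{-j(d+1)}\quad\text{on }T. \tag{4}$$

For $j=j_0$ we still have $w=F$, so the oscillation of $w$ on $T$ is $O(2^{-j})$. For $j>j_0$ it is $O(2^{-j(d+1)})$ by the preceding extraction, as we check below. Thus (2) holds with $0\le v_k\le a_j$, where $a_{j_0}=C_d'2^{-j_0}$ and $a_j=C_d'2^{-j(d+1)}$ for $j>j_0$.

Let $\gamma_j=(\mu_j-\mu_{j+1})/(2K)$. Fix $j_0$ so that $C_d'2^{-j}\le\gamma_j/4$ for all $j\ge j_0$. By (3), for large $N$ there is an integer $q$ with $\beta=qc/|T|\in[\gamma_j/2,\gamma_j]$. Then $a_j\le\beta/2$.

Lemma 3 gives functions $u_k=b_k+v_k$ with $b_k\ge\beta/2$, each with a table of $q$ strips. We put these strips into our table. The gap $G_k$ of the table for $u_k$ satisfies

$$\frac{G_k}{|T|}\le\frac{2ca_j}{\beta|T|}\lesssim\frac{2^{-3j/4}}N. \tag{5}$$

Let $e_k$ be the constant for which $u_k+e_k$ has mean $\beta$ on $T$. The hat of $u_k$ has mean $\beta$, so $0\le e_k\le G_k/|T|$. Now replace $w$ on $T$ by

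$$w-\sum_{k=1}^K(u_k+e_k).$$

This preserves (i). It preserves (ii), since the mass removed is $Kqc$. As $u_k+e_k\le\beta+a_j\le2\gamma_j$, the new remainder is at least $\mu_{j+1}$. It differs from the Taylor error in (4) by a constant, so its oscillation on $T$ is $O(2^{-j(d+1)})$, as required on the next level.

*Completion.* After level $J$, let $\bar w$ be the function equal to the mean of $w$ on each box. Then $|w-\bar w|\lesssim1/N$. By (ii) each box can be cut into strips of hat volume $c$ with hat height $\bar w$. We give these strips the squeeze height $\bar w-2C_0/N$. This is positive for large $N$ because $\bar w\ge\mu_{J+1}$. Every strip has used mass $c$ of $F$, so there are exactly $N$ strips.

At a given point let $u$ run through the extracted functions whose box contains the point. Let $h_u$, $s_u$ and $e_u$ be their hats, squeezes and constants. Then

$$f=\sum_uu+\bar w-\frac{C_0}N+E,\qquad E=\sum_ue_u+(w-\bar w).$$

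By (5) we have $|E|\lesssim 1/N$, and we choose $C_0$ so that $|E|\le C_0/N$. It follows that

$$\sum_us_u+\bar w-\frac{2C_0}N\ \le\ f\ \le\ \sum_uh_u+\bar w .$$

So we have a table. Its gap is $2C_0/N$ plus the sum of all $G_k$, and this is $O(1/N)$ by (5). ∎

The generator now picks its strip with a uniform index. Step 3 is reached with probability $O(1/N)$. Even if $h(X)$ and $s(X)$ are computed there by scanning the whole table, the expected time per variate stays bounded as $N\to\infty$.

Given the bounds in Theorem 2, the set-up needs only values of $f$. A standard spline quasi-interpolant built from $O(N^{d/(d+1)})$ grid values is uniformly within $O(1/N)$ of $f$ and has bounded derivatives up to order $d+1$. We apply the construction to the spline, then multiply the hat by $1+O(1/N)$ and the squeeze by $1-O(1/N)$. The hat volumes remain equal.

## 3 Densities with zeros

The construction above spends the lower bound $\eta$ on the constants $b_k$, and near a zero there is nothing to spend. In this section the tables consist of simplices with arbitrary hat volumes, so step 1 uses the alias method [6]. Polytopes with a bounded number of facets lead to the same orders, since they can be triangulated. Define

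$$\varepsilon_d(N)=\begin{cases}1/N,& d\le6,\\ (\log N)^2/N,& d=7,\\ N^{-6/(d-1)},& d\ge8.\end{cases}$$

**Theorem 4.** *Let $D\subset\mathbb R^d$ be a convex polytope of positive volume and $r=\max(d+1,5)$. There are positive constants $C$, $C'$, $N_0$, depending only on $D$, such that the following holds for $N\ge N_0$.*

*(a) Every $f\ge0$ on $D$ whose derivatives up to order $r$ are bounded by one has a table of at most $N$ simplices with $A_{h-s}\le C\varepsilon_d(N)$.*

*(b) There is a nonnegative polynomial $f$ of degree four, independent of $N$, for which every table of at most $N$ simplices has $A_{h-s}\ge C'\varepsilon_d(N)$. For $d\ne7$ it also has $A_h-A_f\ge C'\varepsilon_d(N)$.*

Part (a) makes no assumption on the zero set. We treat zeros with nonzero Hessian directly. The other zeros are enclosed in simplices that carry little mass, and on these the construction is repeated.

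We first fix some notation. For a convex body $T$ let $\|f\|_T$ be the larger of $\sup_T|f|$ and the essential supremum of $|\partial_y^rf(x)|$ over $x\in T$ and $y\in T-T$. Here $\partial_y$ is the derivative along $y$. This norm is invariant under affine maps. For fixed $T$ it controls all derivatives up to order $r$.

Fix a simplex $\Delta$ of volume one and let

$$\mathcal F=\{f\ge0\text{ on }\Delta:\ \|f\|_\Delta\le1\}.$$

By the Arzelà–Ascoli theorem, $\mathcal F$ is compact in the $C^2$ topology. Neighbourhoods in $\mathcal F$ refer to this topology.

Let $n(f,T,\varepsilon)$ be the least number of simplices in a table for $f$ on $T$ with gap at most $\varepsilon$. Tables for summands of $f$, or for parts of $T$, can be joined. A table can also be restricted to a convex polytope with a bounded number of facets. This multiplies its size by a constant and does not increase its gap.

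For a parallelepiped $P$, Theorem 2 and an affine map give

$$n(f,P,\varepsilon)\le C(d,r,\eta)\Big(1+\frac{M|P|}\varepsilon\Big)\qquad\text{if }\|f\|_P\le M\text{ and }f\ge\eta M. \tag{6}$$

For $0<\varepsilon\le1$ put

$$\nu_d(\varepsilon)=\begin{cases}\varepsilon^{-1},& d\le6,\\ \varepsilon^{-1}\log^2(e/\varepsilon),& d=7,\\ \varepsilon^{-(d-1)/6},& d\ge8,\end{cases}\qquad\qquad\theta=\max\Big(\frac12,\frac{d-1}{d+5}\Big).$$

The exponent $\theta$ is chosen so that

$$\nu_d(\varepsilon m^{\theta-1})\le m^\theta\nu_d(\varepsilon)\qquad\text{if }0<m\le1\text{ and }\varepsilon m^{\theta-1}\le1. \tag{7}$$

After triangulating $D$, part (a) reduces to

$$n(f,\Delta,\varepsilon)\lesssim\nu_d(\varepsilon)\qquad\text{uniformly for }f\in\mathcal F,\ 0<\varepsilon\le1. \tag{8}$$

We prove (8) by induction on the dimension, keeping $r$ fixed. The first lemma uses the splitting of a nonnegative function introduced by Fefferman and Phong [7].

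**Lemma 5.** *If $d>1$, assume (8) in dimension $d-1$. Let $g\in\mathcal F$, and let $z$ be an interior point of $\Delta$ at which $g$ or its Hessian is nonzero. There are a (rotated) box $V\subset\Delta$ with centre $z$ and a neighbourhood of $g$ on which $n(f,V,\varepsilon)\lesssim\nu_d(\varepsilon)$, uniformly in $f$ and $\varepsilon$.*

*Proof.* If $g(z)>0$, use (6). Otherwise $z$ is a minimum of $g$. After a rotation we have $\partial_d^2g>\eta>0$ on a closed ball $B\subset\Delta$ with centre $z$.

Write $x=(x',x_d)$. Choose a short interval $I$ around $z_d$ and then a small box $V'$ around $z'$, so that $\partial_dg$ is negative on the bottom of $V=V'\times I$ and positive on its top. All these inequalities persist for $f$ near $g$.

For such $f$ the equation $\partial_df(x',\varphi(x'))=0$ defines a function $\varphi:V'\to I$. By the implicit function theorem its derivatives up to order $r-1$ are bounded in terms of $\eta$. Put

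$$f_1(x')=f(x',\varphi(x')),\qquad f_2=f-f_1 .$$

Since $\nabla f_1(x')=(\nabla_{x'}f)(x',\varphi(x'))$, both functions have uniformly bounded derivatives up to order $r$. Both are nonnegative. Above $V'$ we have $f_2\asymp(x_d-\varphi(x'))^2$ within $B$.

By induction $f_1$ has a table on $V'$ with gap $\varepsilon$ and size $O(\nu_{d-1}(\varepsilon))=O(\nu_d(\varepsilon))$. Taking products with $I$ and triangulating gives a table on $V$. For $d=1$ the function $f_1$ is a constant.

It remains to treat $f_2$. Let $Q$ be a dyadic sub-box of $V'$ of generation $k\ge0$. On $Q$ the function $\varphi$ differs from its tangent plane at the centre by at most $\sigma4^{-k}$, where

$$\sigma=\max\big(|I|,\ C(\eta)\operatorname{diam}(V')^2\big).$$

We take $V$ so small that all points with $x'\in V'$ and $|x_d-z_d|\le15\sigma$ lie in $B$. Let $\ell_Q$ be the tangent plane raised by $2\sigma4^{-k}$. Then

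$$\sigma4^{-k}\le\ell_Q-\varphi\le3\sigma4^{-k}\quad\text{on }Q.$$

Thus $\ell_{V'}$ lies above $V$, and $\ell_Q\le\ell_{Q^*}$ on $Q$, where $Q^*$ is the parent of $Q$. For $k\ge1$ consider the cell

$$\{x\in V:\ x'\in Q,\ \ell_Q(x')\le x_d\le\ell_{Q^*}(x')\}.$$

It lies in the parallelepiped $P_Q=\{x'\in Q,\ 0\le x_d-\ell_Q(x')\le11\sigma4^{-k}\}\subset B$. This has volume $\asymp2^{-k(d+1)}$ and diameter $O(2^{-k})$, and $f_2\asymp2^{-4k}$ on it. Since $r\ge4$, also $\|f_2\|_{P_Q}\lesssim2^{-4k}$. So (6) applies with $M|P_Q|\asymp2^{-k(d+5)}$.

There are $2^{k(d-1)}$ cells of generation $k$. Sharing a gap $\varepsilon_k$ equally among them, we need

$$O\big(2^{k(d-1)}+2^{k(d-7)}/\varepsilon_k\big)$$

simplices. We do the same below the graph of $\varphi$.

Stop at the first $k^*\ge1$ with $2^{-6k^*}\le\varepsilon$. The rest of $V$ consists of $2^{k^*(d-1)}$ cells between an upper and a lower plane. They have total volume $O(2^{-2k^*})$, and $f_2\lesssim2^{-4k^*}$ on them. Constant hats and zero squeezes there contribute a gap $O(\varepsilon)$.

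Finally take $\varepsilon_k$ proportional to $2^{k(d-7)/2}$ with sum $\varepsilon$. The total gap is $O(\varepsilon)$, and the total size is at most a constant times

$$\varepsilon^{-(d-1)/6}+\frac1\varepsilon\Big(\sum_{k=1}^{k^*}2^{k(d-7)/2}\Big)^2\lesssim\nu_d(\varepsilon).$$

Replacing $\varepsilon$ by a constant multiple completes the proof. ∎

For the other zeros, choose $C_1$ so that

$$M(f,T):=\sup_Tf+C_1(\operatorname{diam}T)^r\ \ge\ \|f\|_T$$

for all $f\in\mathcal F$ and all convex bodies $T\subset\Delta$. Put $m(f,T)=|T|\,M(f,T)$. This quantity is continuous in $f$ and increasing in $T$.

**Lemma 6.** *Let $g\in\mathcal F$, and let $Z$ be the set of interior points of $\Delta$ where $g$ and its Hessian vanish. Then $\Delta$ can be divided into finitely many simplices $T_i$ and a set $R$, itself a finite union of closed simplices, such that $R$ meets neither $Z$ nor $\partial\Delta$ and*

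$$\sum_im(g,T_i)^\theta<\tfrac12 .$$

*Proof.* Shrink $\Delta$ slightly about its centroid to get $R_0$. The collar $\Delta\setminus R_0$ splits into a bounded number of simplices whose volumes can be made arbitrarily small. We arrange that they contribute less than $1/4$ to the sum.

Because $g\ge0$, all derivatives of $g$ up to order three vanish on $Z$. Consider at each point of $Z$ the lowest order of a nonvanishing derivative. This shows that $Z\cap R_0$ is a union of compact sets $Z_1,Z_2,\dots$, each of one of two types:

- (A) All derivatives of $g$ up to order $r-1$ vanish on $Z_j$.
- (B) Some partial derivative $u$ of $g$, of order at most $r-2$, vanishes on $Z_j$, and $|\nabla u|$ is bounded away from zero there.

Fix $j$ and take a grid of closed cubes of small side $\rho$. For each cube $Q$ meeting $Z_j$ we construct a closed convex polyhedron $H_Q$ with a bounded number of facets. It will contain $Z_j\cap Q$ in its interior, and we will have

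$$\sum_Qm(g,Q\cap H_Q)^\theta\to0\qquad(\rho\to0). \tag{9}$$

For type (A) take $H_Q=\mathbb R^d$. Then $M(g,Q)\lesssim\rho^r$, and the sum is $O(\rho^{\theta(d+r)-d})$. The exponent is positive since $\theta\ge1/2$ and $r>d$.

For type (B) the set $Z_j$ is a compact subset of a $C^1$ hypersurface, so it meets $O(\rho^{1-d})$ cubes. Fix $z\in Z_j\cap Q$. Let $v$ run through $u$ and the third partial derivatives of $g$. These functions vanish on $Z_j$ and have Lipschitz gradients, because $r\ge5$. Hence for a large constant $C$ the polyhedron

$$H_Q=\{x:\ |\nabla v(z)\cdot(x-z)|\le C\rho^2\text{ for all these }v\}$$

contains $Z_j\cap Q$ in its interior. The condition for $u$ gives $|Q\cap H_Q|\lesssim\rho^{d+1}$. The other conditions show that the third derivatives of $g$ are $O(\rho^2)$ on the convex set $Q\cap H_Q$. Taylor's formula at $z$ then gives $M(g,Q\cap H_Q)\lesssim\rho^5$. The sum is $O(\rho^{\theta(d+6)-(d-1)})$, and the exponent is again positive. This proves (9).

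Now remove the sets $Z_j$ one after another. Suppose $R_{j-1}$ is divided into finitely many simplices. Intersect each of them with the sets $Q\cap H_Q$ belonging to $Z_j$, triangulate the intersections of positive volume, and add the resulting simplices to the $T_i$. The division of $R_{j-1}$ is fixed before $\rho$ is chosen. So by (9) the new simplices contribute less than $2^{-j-2}$ if $\rho$ is small enough.

Let $R_j$ be the closure of what remains. It misses $Z_j$, since $Z_j$ lies in the interior of $\bigcup_Q(Q\cap H_Q)$. The compact sets $R_j\cap Z$ decrease and have empty intersection. One of them is therefore empty, and we stop there with $R=R_j$. ∎

*Proof of Theorem 4(a).* Let $g\in\mathcal F$ and take the division of Lemma 6. Lemma 5 applies at every point of $R$. Cover $R$ by the interiors of finitely many of its boxes, and cut $R$ into simplices that each lie in one box. For all $f$ in a neighbourhood of $g$ and all $0<\varepsilon\le1$ we obtain

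$$n(f,R,\varepsilon/2)\le C_2\nu_d(\varepsilon),\qquad\sum_im_i^\theta\le\tfrac12,\qquad m_i=m(f,T_i),$$

with at most $C_2$ simplices $T_i$. Finitely many such neighbourhoods cover $\mathcal F$, so one constant $C_2$ serves for all $f\in\mathcal F$.

Let $n(\varepsilon)$ be the supremum of $n(f,\Delta,\varepsilon)$ over $\mathcal F$. Clearly $n(\varepsilon)\le1$ for $\varepsilon\ge1$. If we map $T_i$ affinely onto $\Delta$ and divide $f$ by $M(f,T_i)$, we get a member of $\mathcal F$, and gaps are divided by $m_i$. Allowing the gap $\varepsilon m_i^\theta$ on $T_i$ gives

$$n(f,\Delta,\varepsilon)\le C_2\nu_d(\varepsilon)+\sum_in(\varepsilon m_i^{\theta-1}).$$

Every factor $m_i^{\theta-1}$ is at least $\lambda=2^{(1-\theta)/\theta}>1$. We show $n(\varepsilon)\le4C_2\nu_d(\varepsilon)$ for $\lambda^{-k}\le\varepsilon<1$ by induction on $k$. The terms with argument at least one contribute at most $C_2$. By the induction hypothesis and (7), the others contribute at most

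$$4C_2\nu_d(\varepsilon)\sum_i m_i^\theta\le2C_2\nu_d(\varepsilon).$$

Since $\nu_d\ge1$, the induction closes. This proves (8). ∎

*Proof of Theorem 4(b).* After an affine map, $D$ contains the closed unit ball in its interior. Take

$$f(x)=(1-|x|^2)^2 .$$

For $d\le6$ use Theorem 1. For $d\ge7$ consider the layers $L_\delta=\{\delta\le1-|x|^2\le2\delta\}$ with $\delta\le1/4$.

*The case $d=7$.* A simplex with $s_i>0$ cannot meet the unit sphere. So only simplices inside the ball contribute to the squeeze on $L_\delta$. Let $T$ be one of them, with vertices $y_i$ and edge lengths $l_{ij}$. For $x=\sum\lambda_iy_i\in T\cap L_\delta$ we have

$$\sum_{i<j}\lambda_i\lambda_jl_{ij}^2=\sum_i\lambda_i|y_i|^2-|x|^2\le2\delta .$$

Some $\lambda_i$ is at least $1/(d+1)$. For this $i$ we get $\lambda_jl_{ij}\lesssim\min(l_{ij},\delta/l_{ij})$ for all $j\ne i$. Hence

$$|x-y_i|\lesssim\sqrt\delta\;\omega_T(\delta),\qquad\omega_T(\delta)=\sum_{i<j}\min\Big(\frac{l_{ij}}{\sqrt\delta},\frac{\sqrt\delta}{l_{ij}}\Big).$$

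Summing geometric series gives $\sum_k\omega_T(2^{-k})\lesssim1$. The fraction of rays from the origin that meet $T\cap L_\delta$ is $O(\delta^3\omega_T^6)=O(\delta^3\omega_T)$. Put $N_k=\sum_T\omega_T(2^{-k})$, so that $\sum_kN_k\lesssim N$.

A ray crosses $L_\delta$ in a segment of length $\asymp\delta$, on which the slope of $f$ has absolute value $\asymp\delta$. If the segment meets $t$ simplices, the argument of Theorem 1 shows that the integral of $f-s$ along it is $\gtrsim\delta^3/(1+t)$. For $\delta=2^{-k}$ the mean of $t$ over all rays is $O(\delta^3N_k)$. Jensen's inequality gives

$$\int_{L_\delta}(f-s)\gtrsim\frac1{8^k+N_k}.$$

We sum over the $\asymp\log N$ indices $k\ge2$ with $8^k\le N$. The denominators add up to $O(N)$. By the Cauchy–Schwarz inequality, $A_f-A_s\gtrsim(\log N)^2/N$.

*The case $d\ge8$.* Let $\delta=\kappa N^{-2/(d-1)}$, and let $U$ be the union of the balls of radius $4\sqrt\delta$ around all vertices in the table. Then $|L_\delta\cap U|\lesssim N\delta^{(d+1)/2}$. We fix $\kappa$ so small that this is at most $|L_\delta|/2$.

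For $0<\eta<1$ let $L'=\{0\le1-|x|^2\le\eta\delta\}$. We claim that every simplex $T$ of the table satisfies

$$|T\cap L_\delta\setminus U|\lesssim\eta^{-1}|T\cap L'|. \tag{10}$$

Each $x\in T$ is a convex combination of the vertices, so some vertex $y$ satisfies $(y-x)\cdot x\ge0$. Fix a vertex $y$, and let $W$ be the set of $x\in T\cap L_\delta\setminus U$ with this property.

Consider a ray from $y$ that meets $W$. Parametrize its line by the signed distance $\tau$ from the point nearest the origin, increasing towards $y$. Then $1-|x|^2=b-\tau^2$ on the line, with $b\ge\delta$. The points of $W$ on the ray have $\tau\ge0$ and lie in

$$\big[\sqrt{(b-2\delta)_+},\ \sqrt b\,\big].$$

This interval has length at most $\min(2\delta/\sqrt b,\sqrt{2\delta})$. Its subinterval $[\sqrt{b-\eta\delta},\sqrt b\,]$ has length at least $\eta\delta/(2\sqrt b)$.

Points of $W$ are at distance at least $4\sqrt\delta$ from $y$. So the subinterval lies between them and $y$, and therefore in $T\cap L'$. Its points are also at least half as far from $y$ as any point of $W$ on the ray. Polar coordinates about $y$ now give $|W|\le2^{d+1}\eta^{-1}|T\cap L'|$. Summing over the vertices proves (10).

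Multiply (10) by the hat height of $T$ and sum over the table. Since $h\ge f$,

$$\delta^3\lesssim\int_{L_\delta\setminus U}f\le\int_{L_\delta\setminus U}h\lesssim\frac1\eta\int_{L'}h\lesssim\eta^2\delta^3+\frac{A_h-A_f}\eta .$$

The constants do not depend on $\eta$. A small fixed $\eta$ gives $A_h-A_f\gtrsim\delta^3\asymp N^{-6/(d-1)}$. ∎

Finitely many polytopes cannot cover an unbounded support. For densities on $\mathbb R^d$ we therefore allow one extra piece: a hat proportional to $\|x\|_\infty^{-a}$ outside a cube, with squeeze zero.

**Corollary 7.** *Let $f\ge0$ be $r=\max(d+1,5)$ times continuously differentiable on $\mathbb R^d$. Consider tables of $N$ simplices and one tail piece.*

*(a) If all derivatives of $f$ up to order $r$ are $O((1+|x|)^{-a})$ for some $a>2d$, the gap $O(\varepsilon_d(N))$ can be attained.*

*(b) Suppose $f$ is positive and decays faster than every power, and the derivatives of $\log f$ of orders $1,\dots,r$ grow at most polynomially. Then the gap $O(1/N)$ can be attained in every dimension.*

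*Proof.* Use the tail piece outside $[-L,L]^d$ with $L=\lceil\varepsilon^{-1/(a-d)}\rceil$. Its volume is $O(\varepsilon)$. Divide the rest into unit cubes indexed by $z\in\mathbb Z^d$.

In (a) we scale $f$ so that its derivatives on cube $z$ are bounded by $M_z=(1+|z|)^{-a}$. By (7) and (8), the gap $\varepsilon M_z^\theta$ costs $O(1+M_z^\theta\nu_d(\varepsilon))$ simplices. The claim follows from $\sum M_z^\theta<\infty$ and $L^d\lesssim1/\varepsilon$.

In (b) let $M_z$ be the maximum of $f$ on cube $z$. Cut this cube into $q_z$ equal cubes on which (6) holds with a fixed $\eta$. By the assumption on $\log f$ we can take $q_z$ polynomially bounded in $|z|$. The gap $\varepsilon\sqrt{M_z}$ then costs $O(q_z+q_z\sqrt{M_z}/\varepsilon)$ simplices. The series $\sum q_z\sqrt{M_z}$ converges. The sum of $q_z$ over the cubes used is $O(1/\varepsilon)$ if we choose $a$ large enough. ∎

Part (b) includes all nondegenerate multivariate normal densities. Table 1 compares the orders for smooth densities on a cube.

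| | $d=2$ | $d=3$ | $d=6$ | $d=7$ | $d=10$ |
|---|---|---|---|---|---|
| regular grid | $N^{-1/2}$ | $N^{-1/3}$ | $N^{-1/6}$ | $N^{-1/7}$ | $N^{-1/10}$ |
| convex partition [4] | $N^{-2/3}$ | $N^{-1/2}$ | $N^{-2/7}$ | $N^{-1/4}$ | $N^{-2/11}$ |
| equal volume strips, $f>0$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ |
| weighted simplices, $f\ge0$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}\log^2N$ | $N^{-2/3}$ |

*Table 1: Worst-case order of the gap. The second row gives the order of piecewise constant approximation.*

## 4 Conclusions

For smooth positive densities on a cube, the slow convergence of multivariate constant hats comes from using a partition. With overlapping strips, Ahrens' equal area rule gives the rejection constant $1+O(1/N)$ in every dimension, and this order is optimal.

Zeros can slow the convergence, as they do for the univariate equal area rule. For smooth densities and weighted simplices they leave the order unchanged up to dimension six. In the worst case the gap grows by the factor $(\log N)^2$ in dimension seven and has order $N^{-6/(d-1)}$ from dimension eight on.

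These are statements about $N\to\infty$ for fixed $d$. The constants in Theorem 2 grow quickly with $d$, and those in Theorem 4(a) come from a compactness argument. We therefore make no claim about running times for tables of practical size. The best order for equal hat volumes in the presence of zeros remains open for $d\ge2$.

## References

[1] J. Achddou, J. C. Lam, A. Carpentier and G. Blanchard. A minimax near-optimal algorithm for adaptive rejection sampling. arXiv:1810.09390.

[2] J. H. Ahrens. Sampling from general distributions by suboptimal division of domains. *Grazer Math. Berichte* 319, 1993.

[3] J. H. Ahrens. A one-table method for sampling from continuous and discrete distributions. *Computing* 54:127–146, 1995.

[4] O. Davydov. Approximation by piecewise constants on convex partitions. *J. Approx. Theory* 164:346–352, 2012.

[5] O. Davydov and F. Rabarison. Approximation by sums of piecewise linear polynomials. *J. Approx. Theory* 185:107–123, 2014.

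[6] L. Devroye. *Non-Uniform Random Variate Generation.* Springer, New York, 1986.

[7] C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75:4673–4674, 1978.

[8] W. Hörmann. A note on the performance of the "Ahrens algorithm". *Computing* 69:83–89, 2002.

[9] W. Hörmann, J. Leydold and G. Derflinger. *Automatic Nonuniform Random Variate Generation.* Springer, Berlin, 2004.

[10] J. Leydold. A rejection technique for sampling from log-concave multivariate distributions. *ACM Trans. Model. Comput. Simul.* 8:254–280, 1998.

[11] G. Marsaglia and W. W. Tsang. The ziggurat method for generating random variables. *J. Stat. Softw.* 5(8), 2000.

[12] A. Pinkus. *Ridge Functions.* Cambridge University Press, 2015.

[13] R. Sainudiin and T. L. York. An auto-validating rejection sampler. arXiv:math/0611479.
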